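# Convolutional LDGM Codes with Long Memory: An Ising Error Floor and an Exact Decoding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu and Ma proposed to send Bernoulli sources with time-invariant convolutional low density generator matrix (LDGM) codes whose $k\times m$ taps have random columns of weight one, and to lower the error floor by increasing the encoding memory $\nu$. We determine how far memory alone can go. We fix $k\ge2$, $m\ge1$, a Bernoulli source with parameter $0<\theta\le1/2$, and a binary-input output-symmetric (BIOS) channel of capacity $0<C<1$. We let $\nu\to\infty$, with the number of blocks growing faster than $\nu$, and use bitwise maximum a posteriori (MAP) decoding. Every code of the ensemble contains a two-dimensional random-bond Ising model on the Nishimori line. Let $h>0$ be the conditional entropy per site of this model and $\beta>0$ its error probability on a horizontal edge. We prove that, for almost every tap sequence, the equivocation per block tends to $\max\{h,kH_2(\theta)-mC\}$. The bit-error rate (BER) tends to $\beta$ if $kH_2(\theta)<mC+h$, and to the no-information value $\theta$ if $kH_2(\theta)>mC+h$. Thus memory cannot remove the floor, while for $\theta<1/2$ the waterfall lies strictly beyond the system capacity. The floor is exponentially small in $k$ and $m$ for biased sources.

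## I. Introduction

A single linear code can both compress a source and protect it against noise. Wang, Zhu and Ma [1] proved that Bernoulli generator matrix codes reach the limit of joint source-channel coding (JSCC), which they call the system capacity. For implementation they used time-invariant convolutional LDGM codes in which every column of every tap has weight one. They predicted the error floor with a genie-aided bound of the type introduced in [2]. That bound depends on the row weights and vanishes as the memory grows, which led them to the rule that the floor can be lowered as required by increasing the memory. It is natural to ask what the optimal decoder achieves when the memory grows and the tap size stays fixed.

Existing coding theorems do not cover this limit. The theorems of [1], [3] concern block ensembles with independent entries. Results on threshold saturation, such as [4] and the recent [5], let the size of each section tend to infinity. Shulman and Feder [6] showed that time-invariant convolutional codes achieve capacity when the taps are uniformly random, which makes the codeword bits just after a divergence exactly uniform. Taps with weight-one columns do not have this property.

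In this paper we find the limiting equivocation, and the limiting BER everywhere except at the threshold itself. The starting point is that the all-one vector passes through every tap in the same way. This produces a subcode in which time $t$ interacts only with the times $t\pm1$ and $t\pm(\nu+1)$. It is a square lattice wound into a helix, as in Kramers and Wannier [7]. Convolutional codes have been viewed as one-dimensional spin systems since the work of Sourlas [8]. Here the memory supplies a second dimension, and the limit is the planar Ising model on the Nishimori line [9], also known as $\mathbb Z_2$ synchronization on the grid [10]. We prove that, for a biased source and below an exact threshold, the decoder resolves all uncertainty except that of this model. Above the threshold it learns asymptotically nothing about a typical source bit. To our knowledge, neither the floor nor the threshold has been identified before.

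The main difficulty is that the same non-uniform taps are reused at every time. We handle it with Hochman's entropy method for self-similar measures [11], which Rapaport and Varjú [12] adapted to power series in characteristic zero. In characteristic two we use the entropic Freiman–Ruzsa theorem [13] as the inverse theorem. Abbe, Sandon, Shashkov and Viazovska [14] earlier combined that theorem with an invariant-subspace argument for Reed–Muller codes. Our invariant subspace comes from a minimization in the style of Hamidoune [15]. We also adapt the fluctuation argument of Aizenman and Wehr [16], and use erasure perturbations as in area theorems [17].

Section II describes the model and states the main theorem. Section III identifies the Ising model and gives a finite-length lower bound. Section IV computes the entropy of the received word, and Section V proves the main theorem. Section VI contains explicit bounds and examples, and Section VII concludes.

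Vectors are row vectors over $\mathbb F_2$, and $\mathbf 1_k$ is the all-one vector of length $k$. A sequence $(x_t)$ is identified with $\sum_t x_tD^t$. We write $\mathcal O=\mathbb F_2[[D]]$ and $\mathcal O_n=\mathcal O/D^n\mathcal O$, and $[x]_n$ denotes the first $n$ terms of $x$. The valuation $\operatorname{val}x$ is the lowest power of $D$ in $x$. Entropies are in bits, and $H_2$ is the binary entropy function.

## II. System Model and Problem Statement

### A. Convolutional LDGM Codes

Fix $k\ge2$, $m\ge1$, $0<\theta\le1/2$, and a BIOS memoryless channel with capacity $0<C<1$. Let $S_0,S_1,\ldots$ be $k\times m$ matrices whose columns are independent and uniform among the vectors of weight one. Put
$$G_\nu=\sum_{i=0}^{\nu}S_iD^i,\qquad G=\sum_{i\ge0}S_iD^i,\qquad N=\nu+1 .$$

The source $U=\sum_{t=0}^{L-1}U_tD^t$ consists of $L$ blocks, each of $k$ independent Bernoulli($\theta$) bits. The $L+\nu$ blocks of $UG_\nu$ are transmitted, and $Y$ is received. The BER is the average error probability of the $kL$ source bits under bitwise MAP decoding, for the given taps.

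The *long-memory limit* means any sequence of pairs $(\nu,L)$ with $\nu\to\infty$ and $L/\nu\to\infty$. In this limit the system capacity of [1] corresponds to $kH_2(\theta)=mC$.

### B. An Ising Model

Place independent uniform bits, called spins, at the sites $(j,t)\in\mathbb Z^2$, where $j$ is the row. The parity of an edge is the sum of its two spins. The parities are observed independently as follows.

- A horizontal parity is observed through $k$ uses of a binary symmetric channel with crossover probability $\theta$.
- A vertical parity is observed through $m$ uses of the BIOS channel.

The posterior law of the spins is an anisotropic random-bond Ising model on the Nishimori line. With $\Lambda_R=\{-R,\ldots,R\}^2$, define
$$h=\lim_{R\to\infty}\frac{H(\text{spins in }\Lambda_R\mid\text{observations in }\Lambda_R)}{|\Lambda_R|}.$$

Let $e_0$ be the horizontal edge joining $(0,-1)$ and $(0,0)$. Let $\beta_R^{\rm f}$ be the MAP error probability for its parity given the observations in $\Lambda_R$ (the *free* box). Let $\beta_R^{\rm w}$ be the same probability when the $8R$ boundary spins are also revealed (the *wired* box).

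Then $\beta_R^{\rm f}$ is nonincreasing in $R$, and $\beta_R^{\rm w}$ is nondecreasing. Lemma 2 below shows that $h$ exists, and Lemma 3 shows that the two sequences have a common limit, denoted by $\beta$.

Since $\theta>0$ and $C<1$, a spin is not determined by all the observations and all the other spins. Hence $\beta\ge\beta_1^{\rm w}>0$, and $h>0$ by the chain rule.

### C. A Coding Theorem for Long Memory

*Theorem 1:* For almost every tap sequence, the following holds in the long-memory limit, for every $0<\theta\le1/2$ and every BIOS channel with $0<C<1$:
$$\frac1L H(U|Y)\to\max\{h,\;kH_2(\theta)-mC\},\tag{1}$$
$$\mathrm{BER}\to\begin{cases}\beta,& kH_2(\theta)<mC+h,\\ \theta,& kH_2(\theta)>mC+h.\end{cases}\tag{2}$$

*Remarks:*

- For $\theta<1/2$ we have $\beta<\theta$, so the two regimes differ. Indeed, two observations of $e_0$ give error probability $\theta$ and produce a tie with positive probability. The other three edges of a unit square resolve such a tie better than chance.
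- Since $h>0$, the first regime extends strictly beyond the system capacity. This is consistent with the converse theorem because the distortion $\beta$ is positive.
- We do not determine the limiting BER when $kH_2(\theta)=mC+h$ and $\theta<1/2$.

## III. The Embedded Ising Model

### A. Local Syndromes

A BIOS channel is equivalent to a binary symmetric channel whose crossover probability is random and known to the receiver. Thus $Y$ is equivalent to the collection $\Theta$ of these channel states together with
$$\Sigma=UG_\nu+Z,$$
where $Z$ is the binary noise. Write $E_t=(U_t,Z_t)$, with zeros outside the transmitted ranges.

We also need a *general model*, in which every bit of $E$ has a state known to the receiver. The pairs (bit, state) are independent, with one common law for the source bits and another for the noise bits. **From now on, all entropies and mutual informations are conditioned on the states $\Theta$.**

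Let $a_t$ and $z_t$ be the first coordinates of $U_t$ and $Z_t$. Define the *local syndrome* $Q_t=(\bar U_t,\bar Z_t,\pi_t)$ by
$$\bar U_t=U_t+a_t\mathbf 1_k,\qquad \bar Z_t=Z_t+z_t\mathbf 1_m,\qquad \pi_t=a_t+a_{t-N}+z_t+z_{t-1}.$$

*Lemma 1:* For any taps with weight-one columns,
$$(1+D)\Sigma=(1+D)(\bar UG_\nu+\bar Z)+\pi\mathbf 1_m .\tag{3}$$
In particular, $Q$ determines $\Sigma$. For $0\le t\le L-2$, the *flip at $t$*, which complements $U_t,U_{t+1},Z_t$ and $Z_{t+N}$, does not change $Q$.

*Proof:* Since $\mathbf 1_kS_i=\mathbf 1_m$, we have $(1+D)\mathbf 1_kG_\nu=(1+D^N)\mathbf 1_m$. Also $\pi=(1+D^N)a+(1+D)z$. These two identities give (3). A flip fixes $\bar U$ and $\bar Z$, adds $D^t(1+D)$ to $a$, and adds $D^t(1+D^N)$ to $z$. It therefore fixes $\pi$. $\square$

The Ising model has the same form. Attach an independent copy $(U_{j,t},Z_{j,t})$ of $E_0$ to each site. Regard $U_{j,t}$ as the noise on the edge from $(j,t-1)$ to $(j,t)$, and $Z_{j,t}$ as the noise on the edge from $(j-1,t)$ to $(j,t)$. Define $Q_{j,t}$ as above, with
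$$\pi_{j,t}=a_{j,t}+a_{j-1,t}+z_{j,t}+z_{j,t-1},$$
which is the sum around a unit square. The map
$$(j,t)\mapsto t_0+jN+t\tag{4}$$
carries these syndromes to those of the code. It carries complementation of the four edges at a site to a flip.

We will use the following equivalence. Since the spins are uniform, the observations give the same information about the noise as its class modulo flips at the unrevealed sites. Estimating the parity of an edge is the same problem as estimating any one of its noise bits. In a free box, the class is specified by $\bar U,\bar Z$ on the edges and $\pi$ on the unit squares, because an edge pattern that is even around every square is a sum of flips.

*Lemma 2:* In the general model, the entropy of $(Q_{j,t})$ on an $r\times n$ rectangle, divided by $rn$, has a limit $\eta$ as $r,n\to\infty$. In the long-memory limit,
$$H(\Sigma)\le H(Q)\le \eta L+o(L).\tag{5}$$
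In the model of Section II,
$$h=kH_2(\theta)+m(1-C)-\eta.\tag{6}$$

*Proof:* The limit exists by stationarity and subadditivity.

For (5), arrange the times in rows of length $N$ and tile the array with $R\times R$ squares. For fixed $R$, all but $o(L)$ times lie in squares on which $Q$ has the same law as on the lattice. Apply subadditivity and let $R\to\infty$.

For (6), consider a free box. The conditional entropy of its spins is one bit plus the entropy of the noise, minus the entropy of the class of the noise. The last quantity differs from the entropy of $Q$ on $\Lambda_R$ by $O(R)$. $\square$

### B. Performance Bound

The next bound needs no randomness in the taps. In particular, it covers the permutation-based construction in [1].

*Theorem 2:* For any taps with weight-one columns and any $\nu$,
$$\mathrm{BER}\ge(1-1/L)\,\beta_1^{\rm w}.$$
If $N\ge2R$, then also
$$\mathrm{BER}\ge(1-2RN/L)\,\beta_R^{\rm w}.$$

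*Proof:* Choose $t_0$ so that (4) sends all interior sites of $\Lambda_R$ into $[0,L-2]$. This excludes at most $2(R-1)(N+1)+1$ values of $t_0\in[0,L-1]$. That number is $1$ for $R=1$, and is at most $2RN$ when $N\ge 2R$. In either case, distinct edges touching interior sites correspond to distinct source or noise blocks.

Let a genie reveal $E$ modulo the flips at these sites. By Lemma 1, this determines $\Sigma$, so the genie can only help. Estimating a bit of $U_{t_0}$ is now exactly the problem of estimating the parity of $e_0$ in the wired box. $\square$

### C. Free and Wired Boundaries

*Lemma 3:* $\lim_R\beta_R^{\rm f}=\lim_R\beta_R^{\rm w}$.

*Proof:* If $\theta=1/2$, the horizontal observations are useless and the columns are independent chains. Since $C<1$, the posterior bias of the sum of $R$ consecutive vertical parities tends to zero. Both limits are therefore $1/2$.

Now let $\theta<1/2$. We follow the idea of [16]. Write $\sigma_e=\pm1$ for the parity of $e$, measured relative to the true parity. The posterior weight of a configuration is $\prod_e(1+\tau_e\sigma_e)$, where the $\tau_e$ are independent. On horizontal edges, $\tau_e$ is bounded away from $\pm1$, and for some $\tau\in(0,1)$ it takes both values $\pm\tau$ with positive probability.

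Let $F_R$ be minus the natural logarithm of the posterior probability, in the free box, of the true boundary spins. Then
$$F_R\ge0,\qquad \mathbf E F_R\le 8R\ln2 .\tag{7}$$

For a horizontal edge $e$, let $\mu^{\rm f}_{e,R}$ and $\mu^{\rm w}_{e,R}$ be the posterior means of $\sigma_e$ in the two boxes, with the observation on $e$ omitted. Up to a term that does not depend on $\tau_e$, the variable $F_R$ equals $g_{e,R}(\tau_e)$, where
$$g_{e,R}(x)=\ln(1+x\mu^{\rm f}_{e,R})-\ln(1+x\mu^{\rm w}_{e,R}).$$

Let $s_e=\pm1$ be the true parity. The variables $s_e\mu^{\rm f}_{e,R}$ are conditional expectations of $s_e$ on $\sigma$-fields that increase with the box. The variables $s_e\mu^{\rm w}_{e,R}$ are conditional expectations on decreasing $\sigma$-fields, generated by all the other observations and all the spins outside the interior of the box. By martingale convergence, the two means have $L^2$ limits $\mu_e^{\rm f}$ and $\mu_e^{\rm w}$. By monotonicity, the error is bounded by a vanishing function of the distance from $e$ to the boundary. Define $g_e$ using these limits.

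Order the horizontal edges lexicographically, and expand
$$M_R=\mathbf E[F_R\mid \tau_e,\ e\text{ horizontal}]-\mathbf EF_R$$
as a Doob martingale. With $\tau_e'$ an independent copy of $\tau_e$, its increments are
$$\Delta_{e,R}=\mathbf E\big[g_{e,R}(\tau_e)-g_{e,R}(\tau'_e)\;\big|\;\tau_{e'},\ e'\le e\big].$$
They are uniformly bounded. Far from the boundary they are close in $L^2$ to the stationary ergodic field $\Delta_e$ obtained by using $g_e$. By the ergodic theorem, the sum of their conditional variances, divided by $R^2$, tends in probability to $4\mathbf E\Delta_e^2$.

A martingale array whose increments are uniformly $o(1)$, and whose total conditional variance tends in probability to a constant, is asymptotically centered normal with that variance [18, Corollary 3.1]. So $M_R/R$ is asymptotically normal with variance $4\mathbf E\Delta_e^2$. But (7) gives $M_R/R\ge-8\ln2$. Hence $\Delta_e=0$. Conditioning on $\tau_e$ gives $\mathbf Eg_e(\tau)=\mathbf Eg_e(-\tau)$, that is,
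$$\mathbf E\chi(\mu_e^{\rm f})=\mathbf E\chi(\mu_e^{\rm w}),\qquad \chi(x)=\ln\frac{1+\tau x}{1-\tau x}.$$

For either boundary condition put $y=s_e\mu_e$. Since $\chi$ is odd and $y$ is a conditional expectation of $s_e$, we have $\mathbf E\chi(\mu_e)=\mathbf E[y\chi(y)]$. The function $y\chi(y)$ is strictly convex, and $y^{\rm f}$ is a conditional expectation of $y^{\rm w}$. Equality in Jensen's inequality gives $\mu_e^{\rm f}=\mu_e^{\rm w}$ almost surely.

The two limiting error probabilities are $\frac12\mathbf E\big[1-|\mu_e+\tau_e|/(1+\mu_e\tau_e)\big]$, so they agree. $\square$

## IV. Entropy of the Received Word

### A. A Separation Property of the Taps

Let $\Gamma$ be $G$ with its first row deleted, and put $M=\begin{bmatrix}\Gamma\\ I_m\end{bmatrix}$. Call a matrix over $\mathcal O$ a *projection* if it consists of some of the columns of a matrix invertible over $\mathcal O$. A product of projections is a projection.

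*Lemma 4:* There is an integer $K\ge2$ such that, almost surely, the following holds for all large $n$. For every $0\le v<m$ and every $m\times(m-v)$ projection $\Psi$, the space
$$\{q\in\mathbb F_2[D]^{k-1+m}:\ \deg q\le n,\ [qM\Psi]_{Kn}=0\}\tag{8}$$
has dimension at most $v(n+1)$ over $\mathbb F_2$.

*Proof:* The columns $\gamma_1,\ldots,\gamma_m$ of $\Gamma$ are independent. The coefficient vectors of each column are independent and uniform on the set consisting of zero and the $k-1$ unit vectors. A nonzero linear form in such a vector takes each value with probability at most $1-1/k$.

Let $\ell$ be a nonzero affine function of one column, with coefficients in $\mathcal O$ of least valuation $v_0$. For $b\ge1$, we claim that
$$\Pr\{\operatorname{val}\ell(\gamma_1)\ge v_0+b\}\le(1-1/k)^b .$$
If only the constant term has valuation $v_0$, the probability is zero. Otherwise, the coefficient of $D^{v_0+i}$ in $\ell(\gamma_1)$ is a nonzero linear form in the $i$-th coefficient vector of $\gamma_1$, plus a function of the earlier ones. This proves the claim.

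Now let $F$ be a nonzero polynomial in the entries of $\Gamma$ that is affine in each column and has coefficients in $\mathbb F_2[D]$ of degree at most $mn$. Substitute the columns one at a time. By the claim, each substitution raises the least valuation of a coefficient by less than $b$, except with probability $(1-1/k)^b$. Hence
$$\Pr\{\operatorname{val}F(\Gamma)\ge mn+mb\}\le m(1-1/k)^b .$$
There are at most $2^{k^m(mn+1)}$ such polynomials. Take $b$ to be a large constant multiple of $n$. By the Borel–Cantelli lemma, there is a constant $K$ such that, almost surely, for all large $n$ and all such $F$,
$$\operatorname{val}F(\Gamma)<Kn.\tag{9}$$

Suppose that (8) contains $v+1$ vectors independent over $\mathbb F_2(D)$. Take them as the rows of a matrix $[P_1\ P_2]$, so that $[P_1\ P_2]M=P_1\Gamma+P_2$.

Some minor of order $v+1$ of $P_1\Gamma+P_2$ is a nonzero polynomial in the entries of $\Gamma$. To see this, row-reduce over $\mathbb F_2(D)$ until the nonzero rows of $P_1$ are independent. The corresponding rows of $P_1\Gamma+P_2$ can be made arbitrary by the choice of $\Gamma$. The remaining rows are constant and independent. Since $v+1\le m$, full row rank is attainable. This minor is of the form covered by (9).

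On the other hand, multiply $P_1\Gamma+P_2$ by an invertible matrix containing $\Psi$. All but $v$ columns of the product vanish modulo $D^{Kn}$, so all its minors of order $v+1$ do. By the Cauchy–Binet formula the same holds for $P_1\Gamma+P_2$, contradicting (9).

Thus (8) spans a space of dimension at most $v$ over $\mathbb F_2(D)$. Some $v$ coordinates determine its elements, and each coordinate has $n+1$ binary coefficients. $\square$

From now on we fix a tap sequence with this property. This is the only use of the randomness of the taps.

### B. Saturation

For random variables on a finite binary vector space, define
$$d[T;T']=H(T+T')-\tfrac12H(T)-\tfrac12H(T'),$$
where the sum is formed from independent copies. Let $\xi_W$ be uniform on a subspace $W$. We use two known results.

- The entropic Freiman–Ruzsa theorem [13, Theorem 1.8]: for every $T$ there is a subspace $W$ with $d[T;\xi_W]\le6\,d[T;T]$.
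- The Kaimanovich–Vershik inequality [19]: for independent $T_1,T_2,T_3$,
$$H(T_1+T_2+T_3)+H(T_2)\le H(T_1+T_2)+H(T_2+T_3).\tag{10}$$

In this subsection, $(E_t,\Theta_t)_{t\ge0}$ is any i.i.d. sequence of binary vectors with states, and $E^n=[E]_n$. Fix a polynomial matrix $B$ of degree at most one, so that $EB$ plays the role of side information. For a matrix $\Phi$ over $\mathcal O$, put
$$A_\Phi(n)=H([E\Phi]_n,[EB]_n).$$
Conditioning the later outputs on $E^n$ shows that $A_\Phi(n+n')\ge A_\Phi(n)+A_\Phi(n')$. Therefore $\alpha(\Phi)=\lim A_\Phi(n)/n$ exists.

The next lemma says that if the first $n$ inputs produce more than $\alpha(\Phi)n$ bits of output entropy, then one output direction carries a full bit per unit time.

*Lemma 5:* Let $\Phi$ have $p\ge1$ columns. Suppose that, for some integer $K\ge2$,
$$\limsup_{n\to\infty}\frac1nH([E^n\Phi]_{Kn},E^nB)>\alpha(\Phi).\tag{11}$$
Then $\alpha(\Phi\Psi)\le\alpha(\Phi)-1$ for some $p\times(p-1)$ projection $\Psi$.

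*Proof:* Write $A=A_\Phi$ and $n'=(K-1)n$. Let $n\to\infty$ along a subsequence attaining the upper limit in (11).

*Step 1: A summand that adds little entropy.* Put $J=([E^n\Phi]_n,E^nB)$, and define $T\in\mathcal O_{n'}^p$ by
$$[E^n\Phi]_{Kn}=[E^n\Phi]_n+D^nT.$$
Since $B$ has degree at most one, $H(J)=A(n)+O(1)$. Thus (11) gives $H(T|J)\ge cn$ for a constant $c>0$.

Let $E'=\sum_{t\ge0}E_{n+t}D^t$, $X=[E'\Phi]_{n'}$ and $\Omega=([E'B]_{n'},\Theta_{\ge n})$. The pair $(X,\Omega)$ is independent of $(T,J,\Theta_{<n})$. The triple $(J,T+X,[E'B]_{n'})$ is determined by $([E\Phi]_{Kn},[EB]_{Kn})$ and $E_{n-1}$. Consequently,
$$H(T+X|J,\Omega)-H(X|\Omega)\le A(Kn)-A(n)-A(n')+O(1)=o(n).\tag{12}$$

For any $T'$ independent of $(X,\Omega)$, define
$$\varphi(T')=H(T'+X|\Omega)-H(X|\Omega)\ge0.$$
Consider the conditional laws of $T$ given $(J,\Theta_{<n})$. Their entropies are at most $pn'$ and have mean at least $cn$. So they are at least $cn/2$ with probability bounded away from zero. By (12), their values of $\varphi$ have mean $o(n)$. One of these laws therefore gives a variable $T_0$ with
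$$H(T_0)\ge cn/2,\qquad \varphi(T_0)=o(n).$$

*Step 2: A subspace that adds little entropy.* For independent $T',T''$, inequality (10) gives
$$\varphi(T'')\le\varphi(T'+T'')\le\varphi(T')+\min\{\varphi(T''),\,H(T'+T'')-H(T')\}.\tag{13}$$

Let $T_j$ be the sum of $2^j$ independent copies of $T_0$. Choose $j_n\to\infty$ so slowly that $2^{j_n}\varphi(T_0)=o(n)$. The entropies $H(T_j)$ are nondecreasing and at most $pn'$. Hence some $j<j_n$ satisfies
$$d[T_j;T_j]=H(T_{j+1})-H(T_j)\le pn'/j_n=o(n).$$

By [13], there is a subspace $W_0$ with $d[T_j;\xi_{W_0}]=o(n)$. This means that $H(T_j+\xi_{W_0})$ is within $o(n)$ of both $H(T_j)$ and $\dim W_0$. Put $f(W)=\varphi(\xi_W)$. From (13), for large $n$,
$$\dim W_0\ge cn/3,\qquad f(W_0)=o(n).$$

*Step 3: A shift-invariant subspace.* We have
$$f(W)=\dim W+H(X\bmod W\mid\Omega)-H(X|\Omega),\tag{14}$$
and $f$ is nondecreasing under inclusion. Choose positive $\epsilon_n\to0$ with $f(W_0)\le\epsilon_ncn/6$. Among the subspaces minimizing $F(W)=f(W)-\epsilon_n\dim W$, let $W$ have the largest dimension. Since $F(W)\le-\epsilon_ncn/6$ and $f\ge0$,
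$$\dim W\ge cn/6,\qquad f(W)=o(n).$$

We claim that $DW\subseteq W$. Put $W^+=W+DW$ and $W^-=\{x\in W:Dx\in W\}$. Multiplication by $D$ induces an isomorphism $W/W^-\to W^+/W$. By (14),
$$f(W^+)-f(W)=I\big(\xi_W;\,(X+D\xi_W)\bmod W,\ \Omega\big),$$
$$f(W)-f(W^-)=I\big(\xi_W;\,(X+\xi_W)\bmod W^-,\ \Omega\big).$$

Separating the first input gives $X=[E_n\Phi]_{n'}+DX^*$. Here $(X^*,\Omega^*)$ is built from the inputs after time $n$. It has the law of $(X,\Omega)$ and is independent of $(E_n,\Theta_n)$. Since $DW^-\subseteq W$, the observation in the first mutual information is a function of
$$\big((X^*+\xi_W)\bmod W^-,\ \Omega^*,\ E_n,\ \Theta_n\big).$$
By data processing, the first mutual information is at most the second. Hence
$$F(W^+)-F(W)\le F(W)-F(W^-)\le0 .$$
So $W^+$ is also a minimizer, and $W^+=W$ by maximality.

*Step 4: One saturated direction.* Let $n'-\ell$ be the least valuation of an element of $W$. Then $\ell\ge\dim W/p\ge cn/(6p)$. Write such an element as $D^{n'-\ell}w$, with $w\in\mathcal O^p$ not divisible by $D$. By Step 3, $W$ contains the space $W_1$ of all its multiples, which has dimension $\ell$. In particular $f(W_1)=o(n)$.

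Choose an invertible matrix sending $w$ to $(1,0,\ldots,0)$, and let $\Psi_n$ be its last $p-1$ columns. The pair $(X\bmod W_1,[E'B]_{n'})$ determines the first $n'-\ell$ outputs. Given the first $n'-\ell$ inputs, it also determines $\ell$ outputs of the remaining inputs through $\Phi\Psi_n$ and $B$. Computing its entropy by (14), we get
$$A(n')+f(W_1)-\ell\ \ge\ A(n'-\ell)+A_{\Phi\Psi_n}(\ell).$$
Therefore $A_{\Phi\Psi_n}(\ell)\le(\alpha(\Phi)-1)\ell+o(\ell)$.

Since $GL_p(\mathcal O)$ is compact, a subsequence of $\Psi_n$ converges coefficientwise to a projection $\Psi$. For fixed $i$ and large $n$ in this subsequence, superadditivity gives
$$A_{\Phi\Psi}(i)=A_{\Phi\Psi_n}(i)\le A_{\Phi\Psi_n}(\ell)/\lfloor\ell/i\rfloor .$$
Hence $A_{\Phi\Psi}(i)\le(\alpha(\Phi)-1)i$ for every $i$. $\square$

### C. The Entropy Theorem

*Theorem 3:* For taps with the property of Lemma 4, and for any general model, $H(\Sigma)/L\to\min\{m,\eta\}$ in the long-memory limit.

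*Proof:* The upper bound follows from (5) and $H(\Sigma)\le m(L+\nu)$. For the lower bound, we first analyze a strip of the lattice and then embed it in the code.

*The strip.* Fix $r\ge1$. Let $E$ collect the noise $(U_{j,t},Z_{j,t})$ for $1\le j\le r$ and $t\ge0$. In this paragraph, a single subscript $j$ denotes the power series of row $j$. Put
$$Q_j=(\bar U_j,\bar Z_j,\pi_j),\qquad \pi_j=a_j+a_{j-1}+(1+D)z_j,\qquad a_0=0 .$$
Let $\omega_r=\lim_n H([Q_1]_n,\ldots,[Q_r]_n)/n$, which exists by superadditivity, and let $\omega_0=0$. These syndromes differ from the stationary ones only through $r+n$ boundary bits, so $\omega_r/r\to\eta$.

Define polynomial matrices $B$ and $P$ of degree at most one by
$$EB=(Q_1,\ldots,Q_{r-1}),\qquad EP=\big((1+D)\bar U_r^-,\ (1+D)\bar Z_r+\pi_r\mathbf 1_m\big).$$
Here $\bar U_r^-$ is $\bar U_r$ without its first coordinate, which is zero. The vector $EP$ determines $Q_r$. With $\Phi=PM$, we have
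$$E\Phi=(1+D)(\bar U_rG+\bar Z_r)+\pi_r\mathbf 1_m .\tag{15}$$

We claim that
$$\alpha(\Phi)\ge\min\{\omega_{r-1}+m,\ \omega_r\}.\tag{16}$$
Take $K$ from Lemma 4, and apply Lemma 5 repeatedly for as long as its hypothesis holds. After $v\le m$ steps we have an $m\times(m-v)$ projection $\Psi$ with $\alpha(\Phi)\ge v+\alpha(\Phi\Psi)$.

If $v=m$, no columns remain, so $\alpha(\Phi\Psi)=\omega_{r-1}$ and (16) holds. If $v<m$, then (11) fails for $\Phi\Psi$. Since $E^nP$ has degree at most $n$, Lemma 4 gives
$$H([E^nPM\Psi]_{Kn},E^nB)\ge H(E^nP,E^nB)-v(n+1)\ge(\omega_r-v)n-o(n).$$
Thus $\alpha(\Phi\Psi)\ge\omega_r-v$, and (16) holds again.

*The embedding.* Return to the code and put $\Sigma'=(1+D)\Sigma$. Fix $n$, let $N>n$, and let $(r-1)N\le t_0\le L-n$. Identify the first $n$ positions of row $j$ of the strip with the time window
$$I_j=t_0-(r-j)N+\{0,\ldots,n-1\},\qquad 1\le j\le r .$$

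Reveal all source and noise blocks before $t_0$ that lie outside these windows, and reveal $E^nB$. The coefficient of $D^n$ in $E^nB$ contains the last bit $z$ of each of $I_1,\ldots,I_{r-1}$. So the revealed data determine every local syndrome of the code before $t_0$, and hence they determine $\Sigma'_{<t_0}$.

Compare (3) with (15), and note that $[G_\nu]_n=[G]_n$. On $I_r$, the sequence $\Sigma'$ equals $[E\Phi]_n$ plus a function of the revealed data. The revealed blocks are independent of those in the windows. Therefore
$$H(\Sigma'_{I_r}\mid\Sigma'_{<t_0})\ge H([E\Phi]_n\mid E^nB)\ge A_\Phi(n)-H(E^nB).$$

Sum this bound over consecutive disjoint windows $I_r$, take the long-memory limit, and then let $n\to\infty$. By (16),
$$\liminf \frac{H(\Sigma)}L\ge\alpha(\Phi)-\omega_{r-1}\ge\min\{m,\ \omega_r-\omega_{r-1}\}.$$
Finally, $\omega_r/r\to\eta$ implies $\limsup_r(\omega_r-\omega_{r-1})\ge\eta$. $\square$

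## V. Proof of the Coding Theorem

### A. Recovery of the Local Syndromes

Call a coordinate of $Q_t$, with $N\le t<L$, a *check* if it is not identically zero. A check $q$ is a sum of two or four bits of $E$, which form its support. Let $e_q$ be the MAP error probability for $q(E)$ given $Y$.

*Lemma 6:* In the model of Section II, if $\theta<1/2$ and $\eta<m$, then $\sum_qe_q=o(L)$ in the long-memory limit.

*Proof:* Let $\mathcal A$ contain each bit position of $E$ independently with probability $\epsilon$. Let $E^\circ$ be an independent vector, uniform on $\mathcal A$ and zero elsewhere. Then $\tilde E=E+E^\circ$ is a general model, with membership in $\mathcal A$ included in the states. Denote its received word, local syndromes and entropy rate by $\tilde\Sigma$, $\tilde Q$ and $\tilde\eta$.

We have $\tilde\eta\le\eta+(k+m)\epsilon$, so we may fix $\epsilon>0$ with $\tilde\eta<m$. Theorem 3 and (5) give
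$$H(\tilde Q|\tilde\Sigma)=H(\tilde Q)-H(\tilde\Sigma)=o(L).\tag{17}$$

Each bit belongs to a bounded number of checks. The checks can therefore be divided into a bounded number of families, each with pairwise disjoint supports. Fix one family, and call a member *active* if its support lies in $\mathcal A$.

For active $q$, consider $q(E^\circ)=q(\tilde E)+q(E)$. Given the states, the terms $q(E)$ are independent of one another and of $\tilde E$. Let $\mathcal D_q$ consist of $\tilde\Sigma$ and the bits of $E^\circ$ outside the support of $q$. For each fixed $\mathcal A$, the chain rule gives
$$H(\tilde Q|\tilde\Sigma)\ge I\big(\tilde Q;(q(E^\circ))_{q\text{ active}}\,\big|\,\tilde\Sigma\big)\ge\sum_{q\text{ active}}\big[H(q(E^\circ)|\mathcal D_q)-H(q(E))\big].\tag{18}$$

Let $p_q$ be the posterior probability that $q(\tilde E)=1$, given $\mathcal D_q$ and the states. Let $\vartheta_q=\Pr\{q(E)=1|\Theta\}$. The variable $\vartheta_q$ depends only on the original states on the support of $q$, and $p_q$ does not depend on them. Moreover, $q(E)$ is conditionally independent of $(q(\tilde E),\mathcal D_q)$. The summand in (18) thus equals $\mathbf E\psi_q(p_q)$, where
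$$\psi_q(p)=\mathbf E\big[H_2\big(p(1-\vartheta_q)+(1-p)\vartheta_q\big)-H_2(\vartheta_q)\big].$$

This function is concave and vanishes at $0$ and $1$. Because $\theta<1/2$ and $C>0$, we have $\psi_q(1/2)\ge\kappa$ for a constant $\kappa>0$. Hence $\psi_q(p)\ge2\kappa\min\{p,1-p\}$.

A receiver holding $Y$ can generate $\mathcal A$ and $E^\circ$, compute $\mathcal D_q$, estimate $q(\tilde E)$, and add $q(E^\circ)$. Therefore $\mathbf E\min\{p_q,1-p_q\}\ge e_q$. Each check is active with probability at least $\epsilon^4$. Averaging (18) over $\mathcal A$ and using (17) gives $2\kappa\epsilon^4\sum e_q=o(L)$ for each family. $\square$

### B. Proof of Theorem 1

*Equivocation.* Since $U$ and $\Sigma$ determine $Z$,
$$H(U|Y)=H(E)-H(\Sigma)=kLH_2(\theta)+m(L+\nu)(1-C)-H(\Sigma).$$
Theorem 3 and (6) give (1). By (6), the two cases in (2) are $\eta<m$ and $\eta>m$, respectively.

*The case $\eta<m$.* Theorem 2 gives $\liminf\mathrm{BER}\ge\beta$. If $\theta=1/2$, then $\beta=1/2$ and nothing more is needed.

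Otherwise, fix $R$. For all but $o(L)$ times $t_0$, the map (4) embeds $\Lambda_R$ in the range $[N,L)$. Estimate every check in this box from $Y$, and apply the optimal rule for the free box to these estimates. When given the true checks, this rule has error probability $\beta_R^{\rm f}$ for each bit of $U_{t_0}$.

Each check is used by a bounded number of boxes. By Lemma 6, the probability that a box contains a wrong estimate tends to zero on average over $t_0$. Thus $\limsup\mathrm{BER}\le\beta_R^{\rm f}$. Letting $R\to\infty$ and using Lemma 3 gives $\mathrm{BER}\to\beta$.

*The case $\eta>m$.* Reveal each source bit independently with probability $\epsilon$, and let $\mathcal A$ be the set of revealed positions. Subtracting these bits from $\Sigma$ produces a general model in which they are zero. Its entropy rate in Lemma 2 is at least $\eta-k\epsilon$, which exceeds $m$ for a small fixed $\epsilon>0$.

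Theorem 3 gives $H(\Sigma|U_{\mathcal A},\mathcal A)=mL+o(L)$, while $H(\Sigma)\le m(L+\nu)$. Since the source bits $U_{t,i}$, $1\le i\le k$, are independent,
$$\epsilon\sum_{t,i}I(U_{t,i};\Sigma)\le I(U_{\mathcal A};\Sigma|\mathcal A)=o(L).$$
By Pinsker's inequality, the MAP error probability of $U_{t,i}$ lies between $\theta-\sqrt{I(U_{t,i};\Sigma)}$ and $\theta$. Averaging over the bits gives $\mathrm{BER}\to\theta$. $\square$

## VI. Explicit Bounds and Examples

*Example 1 (Gaussian Channel):* Consider binary phase shift keying with noise variance $\sigma^2$, and let $\mathsf Q$ be the Gaussian tail function. For $R=1$, the single unknown spin is seen through $2k$ source bits and $2m$ channel uses. Condition on the number $w$ of ones among those source bits. Theorem 2 then gives, for every memory and all taps with weight-one columns,
$$\mathrm{BER}\ge\Big(1-\frac1L\Big)\sum_{w=0}^{2k}\binom{2k}{w}\theta^w(1-\theta)^{2k-w}\,\mathsf Q\Big(\frac{\sqrt{2m}}{\sigma}+\frac{\sigma(k-w)}{\sqrt{2m}}\ln\frac{1-\theta}{\theta}\Big).$$
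This bound does not depend on $\nu$. The row-weight bound of [1, Theorem 3] tends to zero almost surely as $\nu\to\infty$.

*Example 2 (Uniform Source):* For $\theta=1/2$ we have $\beta=1/2$. By Theorem 2, the BER tends to $1/2$ in the long-memory limit, for every fixed $k$ and $m$ and every channel with $0<C<1$. This agrees with the fact that each encoder with $\nu\ge1$ is catastrophic: the infinite-weight input $\mathbf 1_k(1+D)/(1+D^N)$ has output $\mathbf 1_m$.

*Example 3 (Size of the Floor):* Let $\zeta_1=(2\sqrt{\theta(1-\theta)})^k$, and let $\zeta_2$ be the $m$-th power of the Bhattacharyya parameter of the channel. If $\zeta=\max\{\zeta_1,\zeta_2\}<1/3$, then
$$\beta\le\frac{27\,\zeta_1^2\zeta_2^2}{1-3\zeta}.$$

This is the Peierls argument. Suppose that the most likely configuration in a wired box is wrong on $e_0$. Then it is wrong on every edge crossed by some simple dual cycle through $e_0$. Flipping the enclosed spins cannot increase its likelihood, so the observations on this cycle weakly favor the wrong parities. If the cycle crosses $n_1\ge2$ horizontal and $n_2\ge2$ vertical edges, that event has probability at most $\zeta_1^{n_1}\zeta_2^{n_2}$. There are at most $3^{\ell-1}$ such cycles of length $\ell\ge4$, and summing gives the bound.

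For $k=1024$, $\theta=0.125$ and $\zeta_2\le1/4$, the bound is below $10^{-360}$. There is thus no conflict with the simulations in [1]. The floor matters for small taps and for nearly uniform sources.

## VII. Conclusions

We have determined the long-memory limit of time-invariant convolutional LDGM codes with random weight-one tap columns and fixed tap size. Under bitwise MAP decoding, the BER tends to the edge error probability $\beta$ of a planar Ising model when $kH_2(\theta)<mC+h$, and to $\theta$ when $kH_2(\theta)>mC+h$. For a fixed biased source and a fixed noisy channel, the floor of these codes on long transmissions can therefore be made arbitrarily small only by enlarging the taps as well as the memory. The BER exactly at the threshold, the rate of convergence in $\nu$, and the performance of iterative decoding in this limit remain open.

## References

[1] Y. Wang, T. Zhu and X. Ma, "Transmission of Bernoulli sources using convolutional LDGM codes," arXiv:2206.02314, 2022.

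[2] X. Ma, C. Liang, K. Huang and Q. Zhuang, "Block Markov superposition transmission: Construction of big convolutional codes from short codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] S. Cai, W. Lin, X. Yao, B. Wei and X. Ma, "Systematic convolutional low density generator matrix code," arXiv:2001.02854, 2020.

[4] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] K. Kasai, "Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees," arXiv:2609.15526, 2026.

[6] N. Shulman and M. Feder, "Improved error exponent for time-invariant and periodically time-variant convolutional codes," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[7] H. A. Kramers and G. H. Wannier, "Statistics of the two-dimensional ferromagnet. Part I," *Phys. Rev.*, vol. 60, 1941.

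[8] N. Sourlas, "Statistical mechanics and error-correcting codes," arXiv:cond-mat/9811406, 1998.

[9] H. Nishimori, "Internal energy, specific heat and correlation function of the bond-random Ising model," *Prog. Theor. Phys.*, vol. 66, 1981.

[10] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014; see also arXiv:1503.09043 for saturation along subspaces in $\mathbb R^d$.

[12] A. Rapaport and P. P. Varjú, "Self-similar measures associated to a homogeneous system of three maps," arXiv:2010.01022, 2020.

[13] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[14] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, "Polynomial Freiman-Ruzsa, Reed-Muller codes and Shannon capacity," arXiv:2411.13493.

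[15] Y. O. Hamidoune, "On the connectivity of Cayley digraphs," *European J. Combin.*, vol. 5, 1984.

[16] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[17] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[19] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.
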